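# Elementary proofs of lower bounds on the complexity of linear models for neural-network classes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Hlaváčková-Schindler and Sanguineti used metric entropy to bound from below the number of fixed basis functions needed to approximate a ball in variation norm, and applied their bound to sigmoidal perceptrons. Both statements are proved here from the definitions, in a few lines each. The general bound comes from solving one homogeneous linear system, and the bound for perceptrons from cutting the cube into parallel slabs. The logarithmic loss and the restriction to small errors disappear. A further short argument gives the optimal exponent for perceptrons, first found by Siegel and Xu, with an explicit constant.

**KEY WORDS:** Kolmogorov width; variation norm; linear models; perceptron networks.

## 1. INTRODUCTION

A linear model fixes its basis functions before the target is known, whereas a neural network may fit them to the target. Since the work of Barron [1], the two have been compared by setting an upper bound on the network error against a lower bound on the Kolmogorov width of the same class. Kůrková and Sanguineti [2] developed this comparison for balls in the variation norm of an arbitrary set of computational units.

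The main theorem of Hlaváčková-Schindler and Sanguineti [3, Proposition 3 and Corollary 3] is such a lower bound. It has a general part, on sets containing many orthogonal elements of slowly decreasing norm, and a part on perceptrons. Its proof combines Mityagin's inequality between widths and covering numbers [4] with two results from Reference [5]: an estimate of covering numbers, and a construction of orthogonal functions of small variation.

Other routes are known. The shortest one we know is that of References [1, 2]. It averages Bessel's inequality over an orthogonal family (see also Reference [6]), and treats perceptrons by estimating the variation of a trigonometric system in $d$ variables. Siegel and Xu [7, 8] reached the optimal exponent by constructing nearly orthogonal ridge functions. Wu and Long [9] obtained its counterpart on the sphere through spherical harmonics.

This paper has three aims. The first is to show that the general part needs neither entropy nor averaging. It follows from the dimension count behind the classical Bernstein width [10, 11], a notion also used in Reference [2]. The second is to show that the perceptron part needs neither the general part nor any construction in $d$ variables. A one-variable argument, used by Ohlberger and Rave [12, Section 5.1] for the transport equation, gives more than the required bound in every dimension. These two devices are not new; our observation is that they suffice. The third aim is to replace the construction of Siegel and Xu, as far as widths of perceptron classes are concerned, by one elementary integral. We have not found this last proof in the literature.

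Section 2 states the theorem and reduces it to one inequality. Section 3 recalls the upper bound for networks. The general part is proved in Section 4 and the perceptron part in Section 5. Section 6, which the proof of the theorem does not use, gives the optimal exponent. Section 7 compares the proofs.

## 2. LINEAR MODELS, NETWORK MODELS AND THE BOUND TO BE PROVED

Throughout, $d$ and $n$ are positive integers. For subsets $Y,M$ of a normed space, put

$$\|f-M\|=\inf_{g\in M}\|f-g\|,\qquad \delta(Y,M)=\sup_{f\in Y}\|f-M\|,\qquad d_n(Y)=\inf_V\delta(Y,V),$$

where $V$ ranges over subspaces of dimension at most $n$. The *$n$-width* $d_n(Y)$ is the best worst-case error of linear models with $n$ basis functions.

Networks with $n$ units from a set $G$ compute the set $\operatorname{span}_nG$ of linear combinations of at most $n$ elements of $G$. The *unit ball in $G$-variation* is

$$B_G=\operatorname{cl}\operatorname{conv}(G\cup-G),$$

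and we write $s_G=\sup_{g\in G}\|g\|$. A set is *not quickly vanishing with respect to $d$* [2] if it is a union of sets $A_1,A_2,\dots$, where $A_k$ has at least $k^d$ elements, all of norm at least $1/k$.

A *sigmoidal* is a measurable function $\sigma:\mathbb R\to[0,1]$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. The corresponding perceptrons form the set

$$P_d(\sigma)=\{x\mapsto\sigma(v\cdot x-t):v\in\mathbb R^d,\ t\in\mathbb R\}\subset L_2([0,1]^d),$$

for which $s_{P_d(\sigma)}=1$. Finally, let $b=1-\mathcal H(1/4)\in(0,1)$, where $\mathcal H$ is the binary entropy function.

*Theorem 1* (Hlaváčková-Schindler and Sanguineti [3])

Suppose that either

- (i) $G$ is a subset of a Hilbert space and contains an orthogonal set not quickly vanishing with respect to $d$, or
- (ii) $G=P_d(\sigma)$ for an increasing sigmoidal $\sigma$.

Then there is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and every $n$,

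$$d_n(B_G)<\varepsilon\quad\text{implies}\quad n>\frac{b\,(4\varepsilon)^{-2d/(d+2)}-1}{3+\log_2\bigl(1+s_G/(2\varepsilon)\bigr)}.\tag{1}$$

Reference [3] states the conclusion with $\ge$ in case (i); we obtain the strict inequality in both cases. It suffices to show that, for every $n$,

$$d_n(B_G)\ge\frac1{4\,n^{1/2+1/d}}.\tag{2}$$

Indeed, (2) and $d_n(B_G)<\varepsilon$ give $n>(4\varepsilon)^{-2d/(d+2)}$. This implies (1) for every $\varepsilon>0$, because $b<1$ and the denominator is at least $3$. Inequality (2) is proved in Proposition 2 for case (i) and in Proposition 4 for case (ii).

## 3. THE UPPER BOUND FOR NETWORK MODELS

The following standard estimate is used only for comparison. We include Maurey's proof.

*Proposition 1* (Maurey [13], Jones [14], Barron [1])

For every bounded subset $G$ of a Hilbert space, $\delta(B_G,\operatorname{span}_nG)\le s_G/\sqrt n$.

*Proof*

Each $f\in\operatorname{conv}(G\cup-G)$ is the mean of a random element $g$ taking finitely many values in $G\cup-G$. The average $\bar g$ of $n$ independent copies of $g$ lies in $\operatorname{span}_nG$, and

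$$\mathbb E\|f-\bar g\|^2=\frac{\mathbb E\|g\|^2-\|f\|^2}{n}\le\frac{s_G^2}{n}.$$

Hence $\|f-\operatorname{span}_nG\|\le s_G/\sqrt n$. The distance to a set is continuous, so the bound extends to $B_G$. $\square$

For $G=P_d(\sigma)$ this is Reference [3, Corollary 2]: $\lceil\varepsilon^{-2}\rceil$ perceptrons give deviation at most $\varepsilon$.

## 4. LOWER BOUNDS FOR LINEAR MODELS BY COUNTING DIMENSIONS

We look for a target that is orthogonal to all the basis functions of the linear model. Call a set $K$ *absolutely convex* if it contains $\sum c_jh_j$ whenever $h_j\in K$ and $\sum|c_j|\le1$, the sums being finite. The ball $B_G$ is such a set. The next lemma is a special case of the Bernstein-width bound [10, 11], and holds over the real or the complex numbers.

*Lemma 1*

If an absolutely convex subset $K$ of a Hilbert space contains orthogonal elements $h_0,\dots,h_n$ of norm at least $a$, then $d_n(K)\ge a/\sqrt{n+1}$.

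*Proof*

Let $\dim V\le n$. The condition that $f=\sum c_jh_j$ be orthogonal to $V$ is a system of at most $n$ homogeneous linear equations in $n+1$ unknowns. It therefore has a solution with $\sum|c_j|=1$. Then $f\in K$ and

$$\|f-V\|^2=\|f\|^2\ge a^2\sum_{j=0}^n|c_j|^2\ge\frac{a^2}{n+1}.\qquad\square$$

*Proposition 2*

Let $G$ be a subset of a Hilbert space. If $B_G$ contains an orthogonal set not quickly vanishing with respect to $d$, then (2) holds.

*Proof*

Take $k=\lfloor n^{1/d}\rfloor+1\le2n^{1/d}$. As $k^d>n$, Lemma 1 applies to $n+1$ elements of $A_k$ and gives

$$d_n(B_G)\ge\frac1{k\sqrt{n+1}}\ge\frac1{4\,n^{1/2+1/d}}.\qquad\square$$

Since $G\subseteq B_G$, this proves Theorem 1(i).

The same lemma gives the other lower bound of Reference [3], which concerns analytic functions and was also derived there from entropy estimates. We take these functions to be complex-valued, since a real-valued holomorphic function is locally constant. The bound holds for every $n$, whereas Reference [3, Proposition 2] asserts it for large $n$.

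*Proposition 3*

Let $S\subset\mathbb C^d$ be bounded, let $F\subseteq S$ be compact with non-empty interior, and let $M>0$. Let $\mathcal A$ be the set of analytic functions on $S$ bounded in modulus by $M$. There is $\rho\in(0,1)$ such that, in the supremum norm on $F$, $d_n(\mathcal A)\ge\rho^{\,n^{1/d}}$ for every $n$.

*Proof*

After a translation, $F$ contains a torus $T=\{|z_1|=\dots=|z_d|=r\}$ and $S$ lies in a polydisc $\{\max_i|z_i|\le R\}$, where $0<r\le R$. The supremum norm on $F$ dominates the norm of $L_2(T)$ with normalized measure.

Put $y=n^{1/d}$. The monomials $M(z/R)^\alpha$ with $0\le\alpha_1,\dots,\alpha_d\le y$ lie in $\mathcal A$, and there are more than $n$ of them. In $L_2(T)$ they are orthogonal, with norms at least $M(r/R)^{dy}$. Since $\sqrt{n+1}\le(y+1)^d\le2^{dy}$, Lemma 1 gives the claim with $\rho=\min\{1,M\}\,(r/(2R))^d$. $\square$

## 5. THE CASE OF PERCEPTRON NETWORKS

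Let $\sigma$ be any sigmoidal, increasing or not, and write $B=B_{P_d(\sigma)}$. For $v\ne0$, dominated convergence shows that $\sigma(\lambda(v\cdot x-t))$ tends in $L_2([0,1]^d)$ to the indicator of $\{v\cdot x>t\}$ as $\lambda\to+\infty$. Since $B$ is closed, convex and symmetric,

$$\tfrac12(\mathbf 1_H-\mathbf 1_{H'})\in B\quad\text{for all half-spaces }H,H'.\tag{3}$$

This is the only property of perceptrons that we need. In the next proof the slabs are those of Reference [12], and the use of Bessel's inequality is that of Reference [1, Lemma 6].

*Proposition 4*

For every sigmoidal $\sigma$ and all $d$ and $n$, $\;d_n(B)\ge1/(4\sqrt n)$.

*Proof*

For $j=1,\dots,2n$, let $h_j$ be the indicator of the slab $\{(j-1)/(2n)<x_1\le j/(2n)\}$. By (3), $h_j/2\in B$. The $h_j$ are orthogonal and $\|h_j\|^2=1/(2n)$. Let $V$ have an orthonormal basis $u_1,\dots,u_m$ with $m\le n$. Bessel's inequality gives $\sum_j\langle h_j,u_l\rangle^2\le1/(2n)$ for each $l$, so

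$$\sum_{j=1}^{2n}\|h_j-V\|^2=1-\sum_{l=1}^m\sum_{j=1}^{2n}\langle h_j,u_l\rangle^2\ge\frac12.$$

One of the $2n$ terms on the left is thus at least $1/(4n)$. For that $j$ we have $\|h_j/2-V\|\ge1/(4\sqrt n)$. $\square$

This bound is stronger than (2), so the proof of Theorem 1 is complete.

## 6. THE OPTIMAL EXPONENT AND COMPARISON OF THE TWO MODELS

The exponent $2d/(d+2)$ in (1) is less than $2$, and Proposition 4 raises it only to $2$. Neither bound shows that linear models need more than the $\lceil\varepsilon^{-2}\rceil$ units of Proposition 1. The bounds of References [1, 2] have exponent $d$, and Siegel and Xu [7, 8] proved that the correct exponent for Heaviside perceptrons is $2d$.

We now derive the exponent $2d$ from (3), by expanding a step in its threshold and then averaging over its weight vector. Bounding a width by an average error goes back to Ismagilov [15]; see also Reference [9]. Plane waves are written as superpositions of steps in Reference [1]. Odd-frequency expansions are used for widths of one-variable steps in Reference [16].

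*Theorem 2*

For every sigmoidal $\sigma$ and all $d$ and $n$,

$$d_n(B)\ge\frac1{11\sqrt d\;n^{1/(2d)}}.$$

*Proof*

Let $V$ have an orthonormal basis $u_1,\dots,u_m$ with $m\le n$, and put $\delta=\delta(B,V)$. For real or complex $f$, let $Qf=f-\sum_l\langle f,u_l\rangle u_l$. Thus $\|Qf\|\le\delta$ for $f\in B$. Write $e_w(x)=e^{i\pi w\cdot x}$ for $w\in\mathbb R^d$, and let $D=(0,1/d]^d$.

For $v\in D$ and $t\in[0,1]$, the function $g_{v,t}(x)=\frac12\operatorname{sgn}(v\cdot x-t)$ belongs to $B$ by (3). For $x\in[0,1]^d$ we have $0\le v\cdot x\le1$. Hence, for every odd $j\in\mathbb Z$,

$$\int_0^1g_{v,t}(x)\,e^{i\pi jt}\,dt=\frac{2e^{i\pi jv\cdot x}-1-e^{i\pi j}}{2i\pi j}=\frac{e_{jv}(x)}{i\pi j}.$$

Apply $Q$, which commutes with integration in $t$ by Fubini's theorem. The functions $e^{i\pi jt}$ with $j$ odd are orthonormal on $[0,1]$. Bessel's inequality in $t$, integrated over $x$, therefore gives

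$$\sum_{j\text{ odd}}\frac{\|Qe_{jv}\|^2}{\pi^2j^2}\le\int_0^1\|Qg_{v,t}\|^2\,dt\le\delta^2.\tag{4}$$

Plancherel's theorem, applied to $u_l$ extended by zero, gives $\int_{\mathbb R^d}|\langle e_{jv},u_l\rangle|^2\,dv=(2/|j|)^d$. Since $\|Qe_{jv}\|^2=1-\sum_l|\langle e_{jv},u_l\rangle|^2$ and $D$ has volume $d^{-d}$,

$$\frac1{\operatorname{vol}D}\int_D\|Qe_{jv}\|^2\,dv\ge1-n\Bigl(\frac{2d}{|j|}\Bigr)^d.\tag{5}$$

Choose an odd integer $J$ with $4dn^{1/d}\le J\le6dn^{1/d}$; this is possible because the interval has length at least $2$. For $|j|\ge J$ the right-hand side of (5) is at least $1/2$. Average (4) over $v\in D$ and keep only these $j$, of both signs:

$$\delta^2\ge\frac1{\pi^2}\sum_{j=J,J+2,\dots}\frac1{j^2}\ge\frac1{2\pi^2}\int_J^\infty\frac{ds}{s^2}=\frac1{2\pi^2J}\ge\frac1{12\pi^2d\,n^{1/d}}.$$

As $12\pi^2<121$, the claim follows. $\square$

A linear model with worst-case error below $\varepsilon$ on $B$ therefore needs more than $(121\,d\,\varepsilon^2)^{-d}$ basis functions. For every $d\ge2$ this grows faster, as $\varepsilon\to0$, than the number of perceptrons required. The exponent cannot be improved, since $d_n(B)\le C_d\,n^{-1/(2d)}$ for the Heaviside function [8].

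## 7. CONCLUDING REMARKS

Theorem 1 has been proved without the logarithm, the constant $b$, the threshold $\varepsilon_0$ or the monotonicity of $\sigma$. The whole proof consists of the reduction to (2), Lemma 1, Proposition 2 and Section 5.

For the general part, the saving over Reference [3] is all of the entropy theory. The saving over References [1, 2] is small: their averaging argument is itself short, and it gives the stronger order $n^{-1/d}$. Lemma 1 dispenses with its orthonormal basis, Bessel's inequality and averaging. It also accounts for the exponent in (1), which is the reciprocal of $1/2+1/d$.

For perceptrons the saving is larger, as Table I shows. The construction of Siegel and Xu also yields entropy bounds and covers powers of the ramp function; we have not addressed these results.

Table I. Lower bounds on the number of fixed basis functions for the perceptron ball, for fixed $d$ and $\varepsilon\to0$.

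| Proof | Order of the bound | Ingredients besides (3) |
|---|---|---|
| Reference [3] | $\varepsilon^{-2d/(d+2)}/\log(1/\varepsilon)$ | Orthogonal system in $d$ variables, estimate of its variation, covering numbers, Mityagin's inequality |
| References [1, 2] | $\varepsilon^{-d}$ | Orthogonal system in $d$ variables, estimate of its variation, Bessel's inequality |
| Proposition 4 | $\varepsilon^{-2}$ | Disjoint slabs, Bessel's inequality |
| Reference [7] | $\varepsilon^{-2d}$ | Profiles with vanishing moments, separated directions, a Bochner–Riesz weight, diagonal dominance of a Gram matrix |
| Theorem 2 | $\varepsilon^{-2d}$ | One integral, Bessel's inequality, Plancherel's theorem |

## REFERENCES

1. Barron AR. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 1993; **39**:930–945.
2. Kůrková V, Sanguineti M. Comparison of worst case errors in linear and neural network approximation. *IEEE Transactions on Information Theory* 2002; **48**:264–275.
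3. Hlaváčková-Schindler K, Sanguineti M. Bounds on the complexity of neural-network models and comparison with linear methods. *International Journal of Adaptive Control and Signal Processing* 2003; **17**:179–194.
4. Mityagin BS. The approximate dimension and bases in nuclear spaces. *Russian Mathematical Surveys* 1961; **16**:59–127.
5. Kůrková V, Sanguineti M. Tight bounds on rates of variable-basis approximation via estimates of covering numbers. *Research Report ICS-02-865*, Institute of Computer Science, Academy of Sciences of the Czech Republic, 2002.
6. Hsu D. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.
7. Siegel JW, Xu J. Sharp lower bounds on the approximation rate of shallow neural networks. arXiv:2106.14997, 2021.
8. Siegel JW, Xu J. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics* 2024; **24**:481–537.
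9. Wu L, Long J. A spectral-based analysis of the separation between two-layer neural networks and linear methods. *Journal of Machine Learning Research* 2022; **23**. arXiv:2108.04964.
10. Tikhomirov VM. Widths of sets in function spaces and the theory of best approximations. *Uspekhi Matematicheskikh Nauk* 1960; **15**(3):81–120.
11. Pinkus A. *n-Widths in Approximation Theory*. Springer: Berlin, 1985.
12. Ohlberger M, Rave S. Reduced basis methods: success, limitations and future challenges. *Proceedings of ALGORITMY* 2016; 1–12.
13. Pisier G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* 1980–81, École Polytechnique, Palaiseau.
14. Jones LK. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics* 1992; **20**:608–613.
15. Ismagilov RS. On $n$-dimensional diameters of compacts in a Hilbert space. *Functional Analysis and Its Applications* 1968; **2**:125–132.
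16. Arbes F, Greif C, Urban K. The Kolmogorov $N$-width for linear transport: exact representation and the influence of the data. arXiv:2305.00066, 2023.
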